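\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\lb}{\lambda}
\newcommand{\e}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{\Large\bf Nonlinear Noisy Integrate \& Fire Neuron Models\\ with instantaneous coupling: absence of bistability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nonlinear Noisy Leaky Integrate and Fire (NNLIF) equation can have three steady states, of which the usual slope test accepts the lowest and the highest. Such a pair is the standard mean-field picture of working memory. We prove that a single population with instantaneous coupling and no refractory period is nevertheless never bistable: every steady state except the one of lowest firing rate has a positive real eigenvalue and is nonlinearly unstable. This holds for all connectivities, all reset and firing potentials $V_R<V_F$, and all noises $a_0+a_1N$ with $a_0>0$, $a_1\ge0$. For constant noise, these states remain unstable under any refractory law of finite mean, provided that $a_0/(V_F-V_R)^2$ is below a universal constant. Without this condition, a refractory network can have two spectrally stable steady states. The proofs rest on an identity between the stationary problem and the characteristic function of the linearized equation.
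\end{abstract}

\noindent{\bf AMS Class. No}: 35B35, 35K60, 35Q84, 92B20

\section{Introduction}

In a leaky integrate and fire network, the state of a neuron is its membrane potential $V$, which decays towards rest and is driven by the spikes of the other cells. When the synapses are many and weak, their total current is replaced by a drift and a white noise \cite{Br,BH,RBW}. Take the membrane time constant as unit of time, and absorb the mean external input in the origin of the potentials. Then
\begin{equation}\label{sde}
dV=\big(-V+bN(t)\big)\,dt+\sqrt{2a(N(t))}\,dB_t,\qquad a(N)=a_0+a_1N,
\end{equation}
where $N(t)$ is the firing rate of the network, $b\in\R$ is its connectivity, $a_0>0$ and $a_1\ge0$. A neuron which reaches $V_F$ fires and restarts from $V_R<V_F$. The density $p(v,t)$ of the potentials solves the NNLIF equation
\begin{equation}\label{nnlif}
\begin{cases}
\p_tp+\p_v\big[(-v+bN(t))p\big]-a(N(t))\,\p_v^2p=N(t)\,\delta_{V_R},\qquad v<V_F,\\[1mm]
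p(V_F,t)=0,\qquad N(t)=-a(N(t))\,\p_vp(V_F,t).
\end{cases}
\end{equation}

One may also keep each neuron inactive after its spike, for a refractory time whose law $\rho$ is a probability measure on $[0,\infty)$ with finite mean $\tau$. The source in \eqref{nnlif} then becomes
\begin{equation}\label{refr}
(\rho*N)(t)\,\delta_{V_R},\qquad (\rho*N)(t)=\int N(t-t')\,\rho(dt').
\end{equation}
A fixed refractory time is used in \cite{Br} and an exponential one in \cite{CP}. Equation \eqref{nnlif} is the case $\rho=\delta_0$.

A steady state $p_\infty$ is determined by its firing rate $N_\infty$. The stationary rates are the positive solutions of
\begin{equation}\label{stat}
\tau N+F(N)=1,\qquad F(N)=NI(N),\qquad
I(N)=\int_0^\infty e^{-a(N)s^2/2-bNs}\,\frac{e^{sV_F}-e^{sV_R}}{s}\,ds,
\end{equation}
see \cite[Section 3]{CCP} and \cite{CP,CS}. C\'aceres, Carrillo and Perthame \cite{CCP} showed that \eqref{nnlif} may have no steady state, a unique one, or at least two. They ended their paper by asking whether there can be three or more, and which ones are stable.

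The second question bears on a main use of such networks. Since the work of Amit and Brunel \cite{AB}, working memory has been modelled by the coexistence of a stable state of low activity and a stable state of high activity, with an unstable state in between \cite{RBW}. Such triples are found numerically in excitatory networks and, when the noise depends on the activity, in balanced or inhibitory ones \cite{RMWP,TB}. Their stability is often read from the rate equation $N'=-N+1/(\tau+I(N))$, which leads to the \emph{slope test}
\begin{equation}\label{slope}
\tau+F'(N_\infty)>0 .
\end{equation}
Of three nondegenerate steady states, this test accepts the lowest and the highest.

For the equation \eqref{nnlif} itself, the following is known when the noise is constant; see also the survey \cite{CR}. Stability for small $|b|$ was proved by entropy methods in \cite{CCP,CPSS}. Two recent preprints \cite{Bh,RFI} prove global convergence for every $b<0$, and \cite{RFI} also treats an excitatory regime in which the steady state is unique. The work closest to ours is that of C\'aceres, Ca\~nizo and Ramos-Lora \cite{CCR}. They reduce linear stability to the location of the zeros of an analytic function, and they deduce linear instability when $F'(N_\infty)<0$. These results leave open whether a steady state which passes the slope test, and is not the lowest, can be stable. With a refractory period, the stability of multiple steady states has been explored numerically in \cite{CS}.

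It is an old idea that fast excitation works against asynchronous firing. It appears for noiseless oscillators in \cite{AvV,MS}, and for persistent activity in \cite{HM,Wa}. Noise, however, damps synchrony, and other neuron models are bistable with instantaneous coupling. This is so for heterogeneous quadratic integrate and fire neurons \cite{MPR} and for neurons firing at a random rate \cite{Co}, and simulations indicate the same for a superlinear drift with white noise \cite{PRS}. One could thus expect \eqref{nnlif} to be bistable in some range of its five parameters.

We prove that there is no such range. In Section \ref{sec:weak} we recall the characteristic function of a steady state, and show that a zero with positive real part implies nonlinear instability, even among weak solutions. Section \ref{sec:main} contains the main result, Theorem \ref{th:main}: \emph{for all values of the parameters, every steady state of \eqref{nnlif} other than the lowest is unstable.} The reason is that the characteristic function $D$ of a single steady state encodes the whole function $F$. For constant noise, the successive derivatives of $F$ at $N_\infty$ are, up to explicit factors, the numbers $D(0),D(1),D(2),\dots$ The slope test checks the sign of $D(0)$. Stability requires the right sign for all of them, and Taylor's formula then excludes a lower steady state. In Section \ref{sec:ref} we extend the instability to all refractory laws of finite mean, when the noise is constant and small compared with $(V_F-V_R)^2$. The smallness condition does not depend on the connectivity, the external input or the refractory law. We also give an example with larger noise in which two steady states are spectrally stable.

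\section{Characteristic function and instability for weak solutions}\label{sec:weak}

Throughout the paper we assume that
\begin{equation}\label{H}
\rho=\delta_0\qquad\text{or}\qquad a_1=0 .
\end{equation}
We extend $p$ by zero beyond $V_F$. The next definition includes the weak solutions of \cite{CCP} and the classical solutions of \cite{CGGS}.

\begin{definition}
A global weak solution is a pair of nonnegative functions $p\in L^\infty(\R^+;L^1(\R))$ and $N\in L^1_{\rm loc}$, with $p=0$ for $v>V_F$, such that
\begin{equation}\label{weak}
\p_tp+\p_v\big[(-v+bN)p\big]-a(N)\p_v^2p=(\rho*N)\,\delta_{V_R}-N\,\delta_{V_F},\qquad p(\cdot,0)=p^0,
\end{equation}
in the sense of distributions on $\R\times[0,\infty)$. The values of $N$ for $t<0$ are part of the data.
\end{definition}

\begin{definition}\label{def:unst}
A steady state $(p_\infty,N_\infty)$ is unstable if there are $\eta>0$ and $q\in C_c^\infty(V_R,V_F)$, with $\int q=0$ and $\eta|q|\le p_\infty$, such that the following holds for every $0<|\e|\le\eta$. No global weak solution with $p^0=p_\infty+\e q$, and $N=N_\infty$ for $t<0$, satisfies
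\begin{equation}\label{close}
|N(t)-N_\infty|\le\eta N_\infty\qquad\text{for a.e. }t>0 .
\end{equation}
\end{definition}

The classical solutions of \cite{CGGS} exist as long as $N$ is bounded. For them, instability therefore means that arbitrarily small smooth perturbations move the firing rate by a fixed amount.

Fix a steady state, put $a_\infty=a(N_\infty)$, and use the variable $x=(v-bN_\infty)/\sqrt{a_\infty}$. We keep the letters $p,p_\infty,q$ for the densities in this variable. Let $w_R<w_F$ be the images of $V_R<V_F$, and set
$$
\Delta=w_F-w_R,\qquad \beta=\frac{bN_\infty}{\sqrt{a_\infty}},\qquad
\theta=\frac{a_1N_\infty}{a_\infty}\in[0,1),\qquad g(x)=\beta+\theta x .
$$
With $Lp=p''+(xp)'$, the steady state satisfies
\begin{equation}\label{pinf}
Lp_\infty=N_\infty(\delta_{w_F}-\delta_{w_R}),\qquad
p_\infty(x)=N_\infty e^{-x^2/2}\int_{\max(x,w_R)}^{w_F}e^{y^2/2}\,dy\quad(x\le w_F).
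\end{equation}
For $\Re\lb>0$ we introduce
$$
U(\lb,x)=\int_0^\infty s^{\lb-1}e^{-s^2/2+sx}\,ds,\qquad \Phi(\lb)=U(\lb,w_F)-U(\lb,w_R).
$$
Differentiation and integration by parts give
\begin{equation}\label{rec}
\p_xU(\lb,x)=U(\lb+1,x),\qquad U(\lb+2,x)-xU(\lb+1,x)=\lb U(\lb,x),
\end{equation}
so that $U''-xU'=\lb U$. Writing a hat for the Laplace transform, we define
\begin{equation}\label{D}
\begin{aligned}
D(\lb)&=\Phi(\lb)-\beta\,\frac{\Phi(\lb+1)}{\lb+1}-\theta\,\frac{\Phi(\lb+2)}{\lb+2},\\
D_\rho(\lb)&=D(\lb)+\big(1-\hat\rho(\lb)\big)U(\lb,w_R).
\end{aligned}
\end{equation}
The \emph{characteristic function} is $D_\rho$, which equals $D$ when there is no refractory period. Up to notation, $D_\rho=0$ is the dispersion relation of \cite{Br,BH}; see also \cite{LS}. We call the steady state \emph{spectrally stable} if $D_\rho$ has no zero with $\Re\lb>0$.

\begin{theorem}[Instability criterion]\label{th:crit}
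Assume \eqref{H}. If $D_\rho(\lb_0)=0$ for some $\lb_0$ with $\Re\lb_0>0$, then the steady state is unstable.
\end{theorem}

We begin with bounds on the test functions, uniform in $\lb$.

\begin{lemma}\label{lm:phi}
For $\Re\lb>0$, the function $U(\lb,\cdot)$ has no real zero. Set $\phi_\lb(x)=U(\lb,x)/U(\lb,w_F)$ and $r(x)=\min\big(w_F-x,(1+|x|)^{-1}\big)$. There is an absolute constant $C$ such that
\begin{equation}\label{phibound}
|\phi_\lb(x)|\le1,\qquad|\phi_\lb'(x)|\le\frac C{r(x)},\qquad|\lb\,\phi_\lb(x)|\le\frac C{r(x)^2},\qquad x<w_F .
\end{equation}
Moreover
\begin{equation}\label{E}
E(\lb):=(1-\theta)N_\infty\big(1-\hat\rho(\lb)\phi_\lb(w_R)\big)-\int g\,\phi_\lb'\,p_\infty\,dx
=N_\infty\frac{D_\rho(\lb)}{U(\lb,w_F)} .
\end{equation}
As $|\lb|\to\infty$ in $\Re\lb>0$, both $D_\rho(\lb)/U(\lb,w_F)$ and $D(\lb)/U(\lb,w_F)$ tend to $1-\theta$. In particular, $D$ and $D_\rho$ are positive for large real $\lb$.
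\end{lemma}

\begin{proof}
Since $U(\lb,0)=2^{\lb/2-1}\Gamma(\lb/2)\ne0$, the function $U$ is a nontrivial solution of $U''-xU'=\lb U$. Hence
$$
\big(e^{-x^2/2}(|U|^2)'\big)'=2e^{-x^2/2}\big(\Re\lb\,|U|^2+|U'|^2\big)>0 .
$$
As $U$ and $U'$ are bounded near $-\infty$, it follows that $|U|$ is strictly increasing. So $U$ does not vanish, and $|\phi_\lb|\le1$ on $(-\infty,w_F]$.

The function $\Psi(y,t)=e^{\lb t}\phi_\lb(y)$ solves $\p_t\Psi=\p_y^2\Psi-y\p_y\Psi$. It is bounded by $1$ on the cylinder $|y-x|<r(x)$, $-r(x)^2<t\le0$. After parabolic rescaling to the unit cylinder, the drift and its derivative are bounded by $2$. The interior Schauder estimates give $r|\p_y\Psi|+r^2|\p_t\Psi|\le C$ at $(x,0)$, which proves \eqref{phibound}.

Testing \eqref{pinf} with $U(\lb,\cdot)$ gives $\int U(\lb,x)p_\infty\,dx=N_\infty\Phi(\lb)/\lb$. By \eqref{rec},
$$
g\,\p_xU(\lb,x)=\beta U(\lb+1,x)+\theta U(\lb+2,x)-\theta\lb U(\lb,x).
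$$
These two formulas give \eqref{E}, because $\theta(1-\hat\rho)=0$ under \eqref{H}. Finally, \eqref{phibound} shows that $\phi_\lb\to0$ pointwise and boundedly on $(-\infty,w_F)$ as $|\lb|\to\infty$. Thus $\phi_\lb(w_R)\to0$ and $\int g\phi_\lb'p_\infty=-\int\phi_\lb(gp_\infty)'\to0$, and the two limits follow.
\end{proof}

Consider now a global weak solution with the data of Definition \ref{def:unst}. Suppose that it satisfies \eqref{close}, with $|\e|\le\eta\le1/4$, and write $N=N_\infty(1+\nu)$. In the spirit of \cite{DZ}, we make the diffusion constant by the bi-Lipschitz change of time $t\mapsto\int_0^t(1+\theta\nu)$, which is the identity if $a_1=0$. We still call the new time $t$, and put
$$
n=\frac{\nu}{1+\theta\nu},\qquad u=p-p_\infty .
$$
Then $|n|\le4\eta/3$, and $n=0$ for $t<0$. Using $1/(1+\theta\nu)=1-\theta n$, we obtain from \eqref{weak} and \eqref{pinf}
\begin{equation}\label{u}
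\p_tu=Lu-n\,\p_x(gu)-n\,(gp_\infty)'+(1-\theta)N_\infty\big[(\rho*n)\,\delta_{w_R}-n\,\delta_{w_F}\big],\qquad u(\cdot,0)=\e q .
\end{equation}

\begin{remark}
The zeros of $D_\rho$ in $\Re\lb>0$ are the eigenvalues of the linearized problem in this half-plane. Indeed, drop the term $n\p_x(gu)$ and look for $(u,n)=e^{\lb t}(u_\lb,1)$. For $x>y$, the Green function of $\lb-L$ on $\R$ is a multiple of $e^{-x^2/2}U(\lb,-x)U(\lb,y)$. So $u_\lb$ vanishes for $x>w_F$ exactly when $E(\lb)=0$.
\end{remark}

\begin{lemma}[A priori estimate]\label{lm:apriori}
There is a constant $C$, independent of $\eta$, $\e$ and the solution, such that
$$
|u(x,t)|\le C\eta\,\min\big(e^{-|x|},(w_F-x)^{1/2}\big)\qquad\text{for a.e. }x<w_F,\ t>0 .
$$
\end{lemma}

\begin{proof}
Let $G$ be the standard Gaussian density, so that $LG=0$. The function
$$
\mu(t)=(1-\theta)N_\infty\int_0^t(\rho*n-n)
$$
satisfies $|\mu|+|\mu'|\le C\eta$, because $\rho$ has finite mean. The equation for $\tilde u=u-\mu G$ has a source of zero mass, and can be written
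$$
\p_t\tilde u=L\tilde u-n\,\p_x(g\tilde u)+\p_xJ,\qquad |J(x,t)|\le C\eta\,e^{-2|x|}.
$$
For given $n$, this is a linear Fokker--Planck equation on $\R$ with affine drift. Its fundamental solution $K(x,t;y,s)$ is the Gaussian density in $x$ with mean $Ay+B$ and variance $\Sigma$, where
$$
A(t,s)=e^{-\int_s^t(1-\theta n)},\qquad B=\beta\int_s^tA(t,t')n(t')\,dt',\qquad \Sigma=2\int_s^tA(t,t')^2\,dt' .
$$
Testing with solutions of the backward equation gives Duhamel's formula, which reads, since $\p_yK=-A\p_xK$,
$$
\tilde u(x,t)=\e\int K(x,t;y,0)q(y)\,dy+\int_0^tA(t,s)\int\p_xK(x,t;y,s)J(y,s)\,dy\,ds .
$$
We have $e^{-2(t-s)}\le A\le e^{-(t-s)/2}$ and $|B|\le C$, and $\Sigma$ is comparable to $\min(t-s,1)$. From $|x|\le|x-Ay-B|+|y|+C$, treating $t-s\le1$ and $t-s\ge1$ separately, we get
$$
\int|\p_x^jK|\,e^{-2|y|}\,dy\le C\,\Sigma^{-j/2}e^{-|x|},\qquad j=0,1,2 .
$$
The integrand in $s$ is therefore bounded by $C\eta A\Sigma^{-1/2}e^{-|x|}$. By interpolation, its $C^{1/2}$ seminorm in $x$ is at most $C\eta A\Sigma^{-3/4}$. Both bounds are integrable in $s$, uniformly in $t$. The term containing the smooth function $q$, and the term $\mu G$, are bounded by $C\eta e^{-|x|}$ and are $C\eta$-Lipschitz in $x$. Hence $|u|\le C\eta e^{-|x|}$, and the $C^{1/2}$ seminorm of $u(\cdot,t)$ is at most $C\eta$. It remains to recall that $u=0$ for $x>w_F$.
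\end{proof}

\begin{proof}[Proof of Theorem \ref{th:crit}]
We use a Laplace transform version of the Lyapunov--Perron argument. The function $\phi_{\lb_0}$ is not constant on $(w_R,w_F)$. So there is a real $q\in C_c^\infty(w_R,w_F)$ with $\int q=0$ and $\int q\phi_{\lb_0}\neq0$. Choose $\gamma\in(0,\Re\lb_0)$ such that $E$ has no zero on the line $\Re\lb=\gamma$. By Lemma \ref{lm:phi}, $|E|$ is bounded away from zero on that line.

Suppose that \eqref{close} holds for some $0<|\e|\le\eta$. By Lemma \ref{lm:apriori} we may test \eqref{u} with $e^{-\lb t}\phi_\lb(x)$, and we find
\begin{equation}\label{lap}
E(\lb)\,\hat n(\lb)=\e\int q\,\phi_\lb\,dx+\int_{-\infty}^{w_F} g(x)\,\phi_\lb'(x)\,\widehat{nu}(x,\lb)\,dx,\qquad\Re\lb>0 .
\end{equation}
The two lemmas give
\begin{equation}\label{small}
\Big|\int q\,\phi_\lb\,dx\Big|\le\frac C{|\lb|},\qquad
\int_{-\infty}^{w_F}\sup_{\Re\lb>0}|g\phi_\lb'(x)|\;\|u(x,\cdot)\|_{L^\infty(\R^+)}\,dx\le C\eta .
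\end{equation}
Let $X=\|e^{-\gamma t}n\|_{L^2(\R^+)}$, which is finite since $n$ is bounded. Take the $L^2$ norm of \eqref{lap} on the line $\Re\lb=\gamma$. Plancherel's theorem, Minkowski's inequality and \eqref{small} yield $X\le C|\e|+C\eta X$. Hence $X\le C|\e|$ if $\eta$ is small.

Now take $\lb=\lb_0$ in \eqref{lap}. The left-hand side vanishes, so
$$
|\e|\,\Big|\int q\,\phi_{\lb_0}\,dx\Big|\le C\eta\int_0^\infty e^{-t\Re\lb_0}|n(t)|\,dt\le C\eta X\le C\eta|\e| .
$$
The constants depend neither on $\e$ nor on $\eta$. For small $\eta$ this is a contradiction.
\end{proof}

\section{Steady states: absence of bistability}\label{sec:main}

\subsection{Generalities}

Our main result is the following.

\begin{theorem}[No bistability]\label{th:main}
Consider \eqref{nnlif} with any $b\in\R$, $a_0>0$, $a_1\ge0$ and $V_R<V_F$. Let $N_-<N_\infty$ be the firing rates of two steady states.
\begin{itemize}
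\item[i)] The characteristic function $D$ of the steady state with rate $N_\infty$ has a positive real zero. If this state passes the slope test $F'(N_\infty)>0$, then $D$ has at least two.
\item[ii)] The steady state with rate $N_\infty$ is unstable.
\end{itemize}
Thus only the steady state of lowest firing rate can be stable.
\end{theorem}

The proof starts from the fact that $D$ and the difference quotients of $F$ are two integral transforms of one function. For $s>0$, set
$$
f(s)=e^{-s^2/2}\,\frac{e^{sw_F}-e^{sw_R}}s,\qquad
\psi(s)=\beta s+\frac{\theta s^2}2,\qquad
h(s)=f(s)-g(s)\int_s^\infty f .
$$
Note that $\psi'=g$ and $\Phi(\lb)=\int_0^\infty s^\lb f\,ds$. In particular $\Phi$ and $D$ extend analytically to $\Re\lb>-1$. The next lemma holds with or without a refractory period.

\begin{lemma}\label{lm:id}
For $\Re\lb>-1$, and for $N=(1-\alpha)N_\infty$ with $0<\alpha<1$,
\begin{equation}\label{id}
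D(\lb)=\int_0^\infty s^\lb\,h(s)\,ds,\qquad
\frac{F(N_\infty)-F(N)}{N_\infty-N}=\int_0^\infty e^{\alpha\psi(s)}\,h(s)\,ds .
\end{equation}
In particular, $D(0)=F'(N_\infty)$.
\end{lemma}

\begin{proof}
Let $\varphi(s)$ be $s^\lb$ or $e^{\alpha\psi(s)}$. Since $\alpha\theta<1$, the integrals below converge absolutely, and Fubini's theorem gives
$$
\int_0^\infty\varphi\,h\,ds=\int_0^\infty f(s)\Big[\varphi(s)-\int_0^s\varphi\,\psi'\Big]ds .
$$
For $\varphi=s^\lb$, the right-hand side is the definition \eqref{D} of $D(\lb)$. For $\varphi=e^{\alpha\psi}$, the bracket equals $\big(1-(1-\alpha)e^{\alpha\psi}\big)/\alpha$. Moreover $a(N)=(1-\alpha\theta)a_\infty$, so replacing $s$ by $s/\sqrt{a_\infty}$ in \eqref{stat} shows that
$$
I(N)=\int_0^\infty e^{\alpha\psi}f\,ds,\qquad I(N_\infty)=\int_0^\infty f\,ds .
$$
The right-hand side is then $\big(I(N_\infty)-(1-\alpha)I(N)\big)/\alpha$, which is the difference quotient in \eqref{id}. The last statement follows by letting $\alpha\to0$.
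\end{proof}

In the setting of Theorem \ref{th:main} we have $F(N_-)=F(N_\infty)=1$. Hence
\begin{equation}\label{zero}
\int_0^\infty e^{\alpha\psi}\,h\,ds=0,\qquad\alpha=1-\frac{N_-}{N_\infty}\in(0,1).
\end{equation}
It is enough to deduce from \eqref{zero} that
\begin{equation}\label{neg}
D(\lb_*)<0\qquad\text{for some real }\lb_*\ge0 .
\end{equation}
Indeed, $D$ is positive for large $\lb$, so it then vanishes in $(\lb_*,\infty)$. If $D(0)=F'(N_\infty)>0$, it also vanishes in $(0,\lb_*)$. This is i), and ii) follows from Theorem \ref{th:crit}.

\subsection{Case of constant noise}

\begin{proof}[Proof of Theorem \ref{th:main} for $a_1=0$]
Here $\psi(s)=\beta s$. If $\beta\le0$ then $h>0$, which contradicts \eqref{zero}. So $\beta>0$. Expanding the exponential in \eqref{zero}, we get
$$
\sum_{k=0}^\infty\frac{(\alpha\beta)^k}{k!}\,D(k)=0 .
$$
The coefficients are positive and $D(k)>0$ for large $k$. Therefore $D(k)<0$ for some integer $k\ge0$, which is \eqref{neg}.
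\end{proof}

\begin{remark}
For constant noise, comparing powers of $\alpha$ in \eqref{id} gives
$$
F^{(k+1)}(N_\infty)=(k+1)\Big(-\frac b{\sqrt{a_0}}\Big)^kD(k),\qquad k=0,1,2,\dots
$$
So, for $b>0$, any steady state of \eqref{nnlif} at which $(-1)^kF^{(k+1)}<0$ for some $k$ is unstable. The case $k=0$ is the criterion for linear instability in \cite[Theorem 1.4]{CCR}. The case $k=1$ says that $F''(N_\infty)>0$ implies instability, whatever the slope.
\end{remark}

\subsection{Case of activity-dependent noise}

If $b<0<a_1$, the Taylor coefficients of $e^{\alpha\psi}$ are no longer positive. We use instead the sign changes of $h$, in the classical manner of variation-diminishing arguments \cite{Ka}.

\begin{lemma}\label{lm:sign}
The function $h$ is positive for large $s$. The set $\{h<0\}$ is either empty or an interval $(s_1,s_2)$ with $0\le s_1<s_2<\infty$. In the second case, $g>0$ on $(s_1,\infty)$.
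\end{lemma}

\begin{proof}
We have $h>0$ wherever $g\le0$. Since $\theta\ge0$, the set $\{s>0:\,g(s)>0\}$ is either empty, and there is nothing to prove, or a half-line $(s_0,\infty)$. On this half-line, $h/g=f/g-\int_s^\infty f$ tends to $0$ at infinity, and $(h/g)'=\chi f/g$, where
$$
\chi(s)=\frac{f'}f+g-\frac\theta g
=-(1-\theta)s+\beta+\frac{w_F+w_R}2+\frac\Delta2\,\mathcal L\Big(\frac{\Delta s}2\Big)-\frac\theta{\beta+\theta s}
$$
and $\mathcal L(t)=\coth t-1/t$. The function $\mathcal L$ is bounded and strictly concave on $(0,\infty)$. Indeed, $\mathcal L''<0$ is the classical inequality $\sinh^3t>t^3\cosh t$, which follows by comparing the power series of $(\sinh3t-3\sinh t)/4$ and $t^3\cosh t$.

Hence $\chi$ is strictly concave and tends to $-\infty$ at infinity. So there are $s_0\le t_1\le t_2<\infty$ such that $h/g$ decreases on $(s_0,t_1)$, increases on $(t_1,t_2)$, and decreases strictly to $0$ on $(t_2,\infty)$. It is positive on the last interval, and the part of $(s_0,t_2)$ where it is negative is connected.
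\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} for $a_1\ge0$]
By \eqref{zero} and Lemma \ref{lm:sign}, the set $\{h<0\}=(s_1,s_2)$ is not empty, and $\psi$ is strictly increasing on $[s_1,\infty)$. We claim that there are $\lb_*\ge0$ and $c>0$ such that $e^{\alpha\psi(s)}-c\,s^{\lb_*}$ is negative on $(s_1,s_2)$ and positive for $s>0$ outside $[s_1,s_2]$.

If $s_1=0$, take $\lb_*=0$ and $c=e^{\alpha\psi(s_2)}$. If $s_1>0$, take
$$
\lb_*=\alpha\,\frac{\psi(s_2)-\psi(s_1)}{\log s_2-\log s_1}>0 .
$$
The function $\alpha\psi(s)-\lb_*\log s$ is then strictly convex. It takes the same value at $s_1$ and $s_2$, and we call this value $\log c$. The claim follows.

In both cases $(e^{\alpha\psi}-c\,s^{\lb_*})\,h$ is nonnegative, and it is positive for large $s$. By \eqref{id} and \eqref{zero},
$$
c\,D(\lb_*)=\int_0^\infty c\,s^{\lb_*}h\,ds<\int_0^\infty e^{\alpha\psi}h\,ds=0 .
$$
This is \eqref{neg}.
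\end{proof}

\subsection{Networks with three steady states}

For completeness, we check that the slope test does predict bistability for \eqref{nnlif}, for both signs of $b$.

\begin{proposition}\label{pr:three}
Let $V_F>0$ and $b<V_F-V_R$. Assume either that $a_1$ is large enough, or that $a_1=0$, $V_R<-V_F$ and $b$ is close enough to $V_F-V_R$. Then, for small $a_0$, equation \eqref{nnlif} has at least three steady states. After multiplying $(b,a_1)$ by a factor which can be taken arbitrarily close to $1$, the lowest and the highest both pass the slope test.
\end{proposition}

\begin{proof}
As $a_0\downarrow0$, the function $F$ increases to the function $F_0\le\infty$ given by \eqref{stat} with $a_0=0$. There is $N_2$ with $F_0(N_2)<1$. In the first case this holds because $F_0(1)\to0$ as $a_1\to\infty$. In the second case,
$$
b\,F_0(\mu/b)=\mu\log\frac{\mu-V_R}{\mu-V_F}=V_F-V_R+\frac{V_F^2-V_R^2}{2\mu}+O(\mu^{-2})\qquad(\mu\to\infty).
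$$
For a fixed large $\mu$ this number is less than $V_F-V_R$, and it suffices that $b$ exceed it.

Restricting the integral to $N^{-1/2}\le s\le2N^{-1/2}$ gives $F_0(N)\ge cNe^{V_F/\sqrt N}$ for small $N$. So, for small $a_0$, there is $N_1<N_2$ with $F(N_1)>1>F(N_2)$. Also $F(0)=0$. Finally, replacing $s$ by $s/N$ in \eqref{stat} and using Fatou's lemma,
$$
\liminf_{N\to\infty}F(N)\ge(V_F-V_R)\int_0^\infty e^{-bs}\,ds>1 .
$$
Hence $F=1$ has at least three solutions. Multiplying $(b,a_1)$ by $k$ replaces $F(N)$ by $F(kN)/k$. The last statement follows by choosing a regular value $k$ of $F$ close to $1$.
\end{proof}

\section{Networks with a refractory period}\label{sec:ref}

In this section $a_1=0$, so that $\theta=0$ and $\Delta=(V_F-V_R)/\sqrt{a_0}$. The refractory term in \eqref{D} is nonnegative on the positive real axis, and it may remove the real zeros of $D$. We show that, for small noise, $D_\rho$ still has a zero in the right half-plane.

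\subsection{Case of small noise}

\begin{theorem}[No bistability for any refractory law]\label{th:ref}
There is a universal constant $\Delta_*$ with the following property. Assume $a_1=0$ and $V_F-V_R\ge\Delta_*\sqrt{a_0}$. Let $b\in\R$ and let $\rho$ be any refractory law of finite mean. Then every steady state of \eqref{nnlif}--\eqref{refr}, except the one of lowest firing rate, has an eigenvalue with positive real part and is unstable.
\end{theorem}

The proof uses the quotient
$$
z(\zeta,w)=\frac{U(\zeta+1,w)}{U(\zeta,w)}=\p_w\log U(\zeta,w),\qquad\Re\zeta>0,\ w\in\R,
$$
and its approximation $\bar z(\zeta,w)=\big(w+\sqrt{w^2+4\zeta}\big)/2$. We omit $w$ when it is fixed. The next properties are classical: \eqref{weyl} is the spectral representation of a Weyl function, and bounds such as \eqref{zb} can be found in \cite{Se}.

\begin{lemma}\label{lm:z}
For each $w$ there is a positive measure $m_w$ on $[0,\infty)$ such that
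\begin{equation}\label{weyl}
z(\zeta,w)=\int\frac\zeta{\zeta+\sigma}\,m_w(d\sigma).
\end{equation}
In particular, $z$ is increasing and concave for real $\zeta>0$, and $z/\zeta$ is decreasing. Moreover
\begin{equation}\label{zrec}
z(\zeta)\big(z(\zeta+1)-w\big)=\zeta,\qquad \p_wz(\zeta)=z(\zeta)\big(z(\zeta+1)-z(\zeta)\big),
\end{equation}
\begin{equation}\label{zb}
z(\zeta)\le\bar z(\zeta)\quad(\zeta>0),\qquad\quad z(\zeta)\ge\bar z(\zeta-1)\ \text{ and }\ 0\le\p_wz(\zeta)\le1\quad(\zeta>1).
\end{equation}
\end{lemma}

\begin{proof}
The operator $\mathcal A=-\p_x^2+x\p_x$, with the Dirichlet condition at $w$, is self-adjoint and nonnegative in $L^2((-\infty,w),e^{-x^2/2}dx)$. The function $\phi=U(\zeta,\cdot)/U(\zeta,w)$ satisfies $(\mathcal A+\zeta)(1-\phi)=\zeta$, that is, $\phi=\mathcal A(\mathcal A+\zeta)^{-1}1$. Integrating $(e^{-x^2/2}\phi')'=\zeta e^{-x^2/2}\phi$ gives $z=\phi'(w)=\zeta e^{w^2/2}\langle\phi,1\rangle$. So \eqref{weyl} follows from the spectral theorem.

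The identities \eqref{zrec} restate \eqref{rec}. Since $z$ increases with $\zeta$, the first one gives $z(z-w)\le\zeta$. Applied at $\zeta-1$, it gives $z(z-w)\ge\zeta-1$. This proves \eqref{zb}, because $\p_wz=\zeta-z(z-w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ref}]
By Theorem \ref{th:crit}, it suffices to find a zero of $D_\rho$ in $\Re\lb>0$. Suppose that no $\Delta_*$ works. Then there is a sequence of networks with $\Delta\to\infty$, each having stationary rates $N_-<N_\infty$, for which the function $D_\rho$ of the upper state has no such zero. All the other parameters, including $\rho$, may vary along the sequence. Below, $o(1)$ refers to this sequence, and $c,C$ are positive absolute constants.

\medskip\noindent{\bf Step 1. The function $D$ has a real zero larger than $1$.}
By \eqref{stat}, the difference quotient in \eqref{id} at $N=N_-$ equals $-\tau$. As before this forces $\beta>0$, and
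$$
D(0)+\tau+\sum_{k\ge1}\frac{(\alpha\beta)^k}{k!}\,D(k)=0 .
$$
By Lemma \ref{lm:phi} and our assumption, $D_\rho>0$ on $(0,\infty)$. Since $\lb U(\lb,w_R)\to1$ as $\lb\downarrow0$, we have $D(0)+\tau=D_\rho(0^+)\ge0$. As $D(k)>0$ for large $k$, it follows that $D(k)<0$ for some $k\ge1$. We write the largest real zero of $D$ as $\zeta_0-1$. Then $\zeta_0>2$.

\medskip\noindent{\bf Step 2. Another form of $D_\rho$.}
Put $\zeta=\lb+1$, $z_F=z(\zeta,w_F)$, $z_R=z(\zeta,w_R)$, and
\begin{align*}
\ell(\zeta)&=\int_{w_R}^{w_F}z(\zeta,w)\,dw,& P(\zeta)&=z_F-w_F-\beta+\frac\beta\zeta,\\
d(\zeta)&=\int_{w_R}^{w_F}\big(1-\p_wz(\zeta,w)\big)\,dw,& Y(\zeta)&=\big(1-\hat\rho(\lb)\big)\frac\lb{z(\lb,w_R)}=\big(1-\hat\rho(\lb)\big)(z_R-w_R).
\end{align*}
By \eqref{rec},
$$
\lb U(\lb,w)-\frac{\beta\lb}{\lb+1}\,U(\lb+1,w)=U(\zeta,w)\Big(z(\zeta,w)-w-\beta+\frac\beta\zeta\Big).
$$
The last factor equals $P$ at $w_F$ and $P+d$ at $w_R$. Since $e^\ell=U(\zeta,w_F)/U(\zeta,w_R)$, we obtain
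\begin{equation}\label{form}
\frac{\lb D(\lb)}{U(\zeta,w_R)}=P\,(e^\ell-1)-d,\qquad
\frac{\lb D_\rho(\lb)}{U(\zeta,w_R)}=P\,(e^\ell-1)-d+Y .
\end{equation}
Let $\zeta\ge2$ be real. Then $0\le d\le\Delta$ by \eqref{zb}. By \eqref{zrec}, the function $w\mapsto w+\zeta/z(\zeta,w)=z(\zeta+1,w)$ is nondecreasing. Hence $z(\zeta,w)\ge\zeta/(\zeta/z_F+w_F-w)$ for $w\le w_F$, and integration gives
\begin{equation}\label{ell}
e^{\ell}\ge\Big(1+\frac{\Delta z_F}\zeta\Big)^\zeta\ge\Big(1+\frac{\Delta z_F}2\Big)^2 .
\end{equation}

\medskip\noindent{\bf Step 3. If $\Delta\ge40$, then $z_F\ge1/10$ on $[\zeta_0,\infty)$.}
Set $v_F=w_F+\beta$. By \eqref{zrec},
$$
P+v_F\Big(1-\frac1\zeta\Big)=z_F+\frac1{z_F}-\frac{z(\zeta+1,w_F)}\zeta .
$$
For $\zeta\ge2$ we have $z(\zeta+1,w_F)\le(1+1/\zeta)z_F\le\zeta z_F$. So the right-hand side lies between $1/z_F$ and $z_F+1/z_F$. At $\zeta_0$ we have $P=d/(e^\ell-1)$, and \eqref{ell} yields
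$$
v_F\Big(1-\frac1{\zeta_0}\Big)\ge\frac1{z_F}-\frac1{z_F(1+\Delta z_F/4)}=\frac1{z_F+4/\Delta}.
$$
If $z_F<1/10$ at $\zeta_0$, this exceeds $5$. At the point $\zeta>\zeta_0$ where $z_F=1$, we then have $P\le2-5<0$, and $D(\zeta-1)<0$ by \eqref{form}. So $D$ has a zero beyond $\zeta_0-1$, a contradiction. Since $z_F$ is increasing, the claim follows.

By \eqref{ell}, we now know that $\ell\to\infty$ along the sequence, uniformly on $[\zeta_0,\infty)$.

\medskip\noindent{\bf Step 4. Comparison of the three terms in \eqref{form}.}
Let $\zeta\ge\zeta_0$ be real, and set $\Pi(\zeta)=\zeta P(\zeta)$ and $W=|w_F|+\sqrt\zeta$. By \eqref{weyl},
\begin{equation}\label{Pi}
\Pi''(\zeta)=(\zeta z_F)''=\int\frac{2\sigma^2}{(\zeta+\sigma)^3}\,m_{w_F}(d\sigma),
\end{equation}
which is a decreasing function. By \eqref{zb}, $|z(t,w_F)-\sqrt t|\le W$ for $t>1$. Taking $T=(32W)^2\ge\zeta$, and using $3^{3/2}-2^{5/2}+1>1/2$, we get
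$$
\Pi''(\zeta)\ge\frac{\Pi(3T)-2\Pi(2T)+\Pi(T)}{T^2}\ge\frac1{2\sqrt T}-\frac{8W}T=\frac1{128W}.
$$
We measure the size of $\Pi e^\ell$ on the scale $\omega=\zeta/\ell$ by
$$
S(\zeta)=e^{\ell}\big(|\Pi|+\omega|\Pi'|+\omega^2\Pi''\big).
$$
Since $\Delta z_F\le2e^{\ell/2}$, the lower bound on $\Pi''$ gives, uniformly on $[\zeta_0,\infty)$,
\begin{equation}\label{S}
\frac{\zeta^2\Delta\,z_F}{W\,S}\le C\,\ell^2e^{-\ell/2}=o(1).
\end{equation}
We draw three consequences.

First, $W\le C\zeta z_F$. Indeed $w_F\le z_F$ by \eqref{zb}, $-w_F\le\zeta/z_F$ by \eqref{zrec}, and $z_F\ge1/10$. Therefore
\begin{equation}\label{c1}
\zeta\Delta=o(S).
\end{equation}

Second, suppose that $w_F\ge\sqrt\zeta$. Then $W\le2z_F$, and $0\le Y\le z_F-w_F+\Delta\le\sqrt\zeta+\Delta\le\zeta\Delta$. So \eqref{S} gives
\begin{equation}\label{c2}
\zeta Y=o(S)\qquad\text{if }w_F\ge\sqrt\zeta .
\end{equation}

Third, suppose that $w\le\sqrt\zeta$. The ratio $\bar z(2\zeta,w)/\bar z(\zeta,w)$ is a continuous function of $w/\sqrt\zeta$, which is larger than $1$ and tends to $2$ at $-\infty$. It is thus at least $1+c$. By concavity and \eqref{zb},
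$$
(\zeta+1)\,\p_\zeta z(\zeta)\ge z(2\zeta+1)-z(\zeta)\ge\bar z(2\zeta)-\bar z(\zeta)\ge c\,z(\zeta).
$$
For every $w$ we also have $0\le\zeta\p_\zeta z\le z$. Integrating in $w$,
\begin{equation}\label{c3}
0\le\omega\ell'\le1,\qquad\text{and}\qquad\omega\ell'\ge c\quad\text{if }w_F\le\sqrt\zeta .
\end{equation}

\medskip\noindent{\bf Step 5. Rescaling.}
For a fixed network, $\ell\sim\Delta\sqrt\zeta$ and $Y=O(\sqrt\zeta)$ as $\zeta\to\infty$, so that $\zeta Y/S\to0$. Let $\zeta_*$ be the smallest $\zeta\ge\zeta_0$ at which $\zeta Y\le S$. Either $\zeta_*=\zeta_0$, or equality holds at $\zeta_*$. For complex $\xi$ in a fixed compact set, put
$$
\zeta=\zeta_*+\omega(\zeta_*)\,\xi,\qquad
H(\xi)=\frac{\Pi(\zeta)\big(e^{\ell(\zeta)}-1\big)-\zeta d(\zeta)+\zeta Y(\zeta)}{S(\zeta_*)} .
$$
As $\ell(\zeta_*)\to\infty$ and $\zeta_*>2$, we have $(\zeta+\sigma)/(\zeta_*+\sigma)\to1$, uniformly in $\xi$ and in $\sigma\ge-1$. In particular $\Re(\zeta-1)>0$ far enough in the sequence, and then $H$ has no zero, by \eqref{form}.

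By \eqref{weyl}, \eqref{zrec} and \eqref{Pi}, each of $z$, $\p_\zeta z$, $\p_wz$, $\Pi''$ and $z(\cdot-1,w_R)$ takes at $\zeta$ a value equal to $1+o(1)$ times its value at $\zeta_*$, uniformly in $w$. The same is true of $1-\hat\rho(\cdot-1)$. Indeed $1-\hat\rho$ either vanishes identically, or maps the right half-plane into itself and is real on the real axis, in which case the Schwarz--Pick lemma applies. Consequently $|d(\zeta)|\le C\Delta$, and this term is negligible by \eqref{c1}.

After extracting a subsequence, Taylor's formula now gives, locally uniformly in $\xi\in\mathbb C$,
$$
\ell(\zeta)-\ell(\zeta_*)\to\kappa\xi,\qquad
\frac{e^{\ell(\zeta_*)}\,\Pi(\zeta)}{S(\zeta_*)}\to Q(\xi),\qquad
\frac{\zeta Y(\zeta)}{S(\zeta_*)}\to y .
$$
Here $\kappa,y\in[0,1]$, and $Q$ is a polynomial of degree at most two with $|Q(0)|+|Q'(0)|+|Q''(0)|=1$. Therefore
$$
H(\xi)\to H_\infty(\xi)=Q(\xi)\,e^{\kappa\xi}+y .
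$$

If $y=0$, then $\zeta_*=\zeta_0$ far enough in the sequence. At this point $\Pi(e^\ell-1)=\zeta d=o(S)$, so $Q(0)=0$. Hence $H_\infty$ vanishes at $0$, and not identically.

If $y>0$, then $w_F\le\sqrt{\zeta_*}$ eventually, by \eqref{c2}, and $\kappa>0$ by \eqref{c3}. So $H_\infty$ is not constant, and it tends to $y\ne0$ as $\xi\to-\infty$. It is therefore not of the form $e^{A\xi+B}$. Being of exponential type, it has a zero by Hadamard's theorem.

In both cases $H_\infty$ has a zero and is not identically zero. By Hurwitz's theorem, $H$ has a zero far enough in the sequence. This is a contradiction.
\end{proof}

\subsection{Case of large noise}

Some condition on the noise is needed for the spectral conclusion of Theorem \ref{th:ref}.

\begin{proposition}\label{pr:ex}
Let $a_0=1$, $a_1=0$, $V_F=M$ and $V_R=M-M^{-2}$, and let $\rho$ be the exponential law of mean $1$. For every large $M$ there is $b>0$ for which \eqref{nnlif}--\eqref{refr} has two spectrally stable steady states.
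\end{proposition}

\begin{proof}
Here $\Delta=M^{-2}$. Take
$$
b=M\Big(1+\int_0^\infty e^{-s^2/2}\,\frac{1-e^{-\Delta s}}s\,ds\Big)\in(M,2M).
$$
Then $N=M/b$ solves \eqref{stat}, with $w_F=0$ and $\beta=M$. Since $I(M^{-3})\ge M^{-2}e^{(M-1)^2/2}$, there is another solution in $(0,M^{-3})$, with $0<\beta\le2M^{-2}$. For both steady states, $w_*=\max(|w_F|,|w_R|)$ satisfies $\Delta\le w_*\le M$ and $\beta w_*\le2/M$.

Fix one of them, and let $\Re\lb>0$. We have $\hat\rho(\lb)=1/(1+\lb)$ and $\phi_\lb''=(\lb+xz(\lb,x))\phi_\lb$. With $\ell(\lb)=\int_{w_R}^{w_F}z(\lb,x)\,dx$, formula \eqref{D} becomes
$$
(1+\lb)\frac{D_\rho(\lb)}{U(\lb,w_F)}=\lb+1-e^{-\ell(\lb)}-\beta\int_{w_R}^{w_F}\big(\lb+xz(\lb,x)\big)\phi_\lb(x)\,dx .
$$
Put $Z=\int_{w_R}^{w_F}|z(\lb,x)|\,dx$. The last term has modulus at most $2(|\lb|+Z)/M$. By \eqref{weyl}, all the numbers $z(\lb,x)$ lie in the same closed quadrant as $\lb$. Hence
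$$
|\lb+\ell|\ge\frac{|\lb|+Z}{\sqrt2},\qquad|1-e^{-\ell}-\ell|\le\frac{Z^2}2 .
$$
By \eqref{weyl} and \eqref{zb}, $|z(\lb,x)|\le\sqrt2\,z(|\lb|,x)\le\sqrt2\,(M+\sqrt{|\lb|})$. Thus $Z\le\sqrt2\,(M^{-1}+M^{-2}\sqrt{|\lb|})$, which implies $Z^2\le3(|\lb|+Z)/M$. For large $M$ we conclude that
$$
\Big|(1+\lb)\frac{D_\rho(\lb)}{U(\lb,w_F)}\Big|\ge\Big(\frac1{\sqrt2}-\frac4M\Big)(|\lb|+Z)\ge\frac{|\lb|}2>0 . \qedhere
$$
\end{proof}

\section{Conclusion}

The NNLIF equation \eqref{nnlif} can have three steady states, but it never has two stable ones. Neither recurrent excitation nor recurrent fluctuations can hold a stable state of high activity above another steady state, and no level of noise changes this. Whenever the slope test accepts such a state, it overlooks at least two positive real eigenvalues. A stationary memory state therefore needs an ingredient that \eqref{nnlif} lacks, such as the synaptic time constants of \cite{Wa}. For small constant noise, a refractory period alone is not enough, whatever its length or its distribution.

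Our theorems do not assert that the lowest steady state is stable, and they do not describe where a solution goes when it leaves a higher one. The constant $\Delta_*$ comes from a compactness argument, and it would be useful to know its best value. We have also not treated a refractory period together with activity-dependent noise, or networks of several populations. Finally, one would like to know how slow the synapses must be to hold a stable memory state at a given firing rate.

\end{document}
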